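\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{example*}{Example}

\newcommand{\BLT}{\mathsf{BLT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\bal}{{\bm{\alpha}}}
\newcommand{\bla}{{\bm{\lambda}}}
\newcommand{\bL}{{\bm{\Lambda}}}
\newcommand{\bC}{{\bm{C}}}
\newcommand{\bI}{{\bm{I}}}
\newcommand{\bW}{{\bm{W}}}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bw}{{\bm{w}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}

\title{A Short Proof of the Inversion Theorem for\\
Buffered Linear Toeplitz (BLT) Matrices}
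\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McMahan and Pillutla showed that a Buffered Linear Toeplitz (BLT) matrix with
positive scales has a BLT inverse, and determined the signs and ranges of its
parameters. We prove their theorem in full with under a page of linear algebra.
The decays of the inverse are the eigenvalues of one symmetric $d\times d$
matrix, and its scales are negated squares. The proof needs no generating
functions, root bracketing or partial fractions, and it treats the three cases
of the theorem together. It also gives a differentiable inversion algorithm
that covers the degenerate case excluded by theirs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This note concerns the Buffered Linear Toeplitz (BLT) matrices of Dvijotham et
al.~\cite{dvijotham}. A vector of scales $\bal\in\R^d$ and a vector of decays
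$\bla\in\R^d$ determine the $n\times n$ matrix $\bC=\BLT_n(\bal,\bla)$ with
entries
\begin{equation}\label{eq:blt}
  \bC[j,k]=
  \begin{cases}
    0, & j<k,\\
    1, & j=k,\\
    \sum_{i=1}^d \alpha_i\lambda_i^{\,j-k-1}, & j>k.
  \end{cases}
\end{equation}
The inversion theorem of McMahan and Pillutla~\cite[Theorem~1]{mp} gives
conditions under which $\bC^{-1}=\BLT_n(\hat\bal,\hat\bla)$ for all $n$. It also
says that $\hat\bal,\hat\bla\in\R^d$ are unique, and where they lie.

Their proof obtains $\hat\bla$ from the roots of a polynomial and $\hat\bal$ from
a partial fraction decomposition. Most of the effort goes into showing that the
roots are real, locating them, and finding the signs of the coefficients. We
avoid this work by splitting each scale as
$\alpha_i=\sqrt{\alpha_i}\cdot\sqrt{\alpha_i}$. Forward substitution in
$\bC\bx=\by$ then iterates a \emph{symmetric} matrix, and the theorem can be read
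off from that matrix.

Section~\ref{sec:background} recalls the application, and
Section~\ref{sec:main} states the theorem and discusses earlier work. The proof
is outlined in Section~\ref{sec:tools} and given in Section~\ref{sec:proof}.
Section~\ref{sec:algo} records the resulting algorithm.

\section{Background}
\label{sec:background}

A correlated noise mechanism privatizes a stream of vectors, the rows of a matrix
$\bm G$, by releasing linear combinations of the rows of $\bm G+\bC^{-1}\bm Z$,
where $\bm Z$ has independent Gaussian entries. The required noise level depends
on $\bC$, while the error also depends on $\bC^{-1}$. Designing a mechanism thus
calls for a usable description of both matrices; see \cite{monograph} for a
survey.

\paragraph{BLT Mechanism}
For a BLT matrix, the rows of $\bC^{-1}\bm Z$ can be produced one at a time from
$d$ memory buffers that follow a linear recurrence~\cite{dvijotham,hassle}. Our
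proof starts from this recurrence, which we rederive. It uses nothing about
privacy.

\paragraph{Notation Summary}
We write $[d]=\{1,\dots,d\}$ and call a vector \textbf{distinct} if no two of its
entries are equal. Zeroth powers equal $1$ (or $\bI$), even when the base is zero
(or singular).

\section{Main Results}
\label{sec:main}

The following is \cite[Theorem~1]{mp}, with the same hypotheses and conclusions.

\begin{theorem}[McMahan and Pillutla]\label{thm:main}
Let $d\ge1$ and $\bal,\bla\in\R^d$. Then $\BLT_n(\bal,\bla)$ is invertible for
every $n\ge1$. Suppose further that every $\alpha_i>0$, that $\sum_i\alpha_i<1$,
and that $\bla\in(0,1)^d$ is distinct. Then there are $\hat\bal,\hat\bla\in\R^d$,
unique up to a common permutation of their entries, such that
\[
  \BLT_n(\bal,\bla)^{-1}=\BLT_n(\hat\bal,\hat\bla)\qquad\text{for every } n\ge1 .
\]
Every $\hat\alpha_i$ is negative and $\hat\bla$ is distinct. The $d-1$ largest
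entries of $\hat\bla$ lie in $(0,1)$, and the smallest entry
\begin{enumerate}[(a),nosep]
  \item lies in $(0,1)$ if $\sum_i\alpha_i/\lambda_i<1$;
  \item lies in $(-1,0)$ if $\sum_i\alpha_i/\lambda_i>1$;
  \item equals $0$ if $\sum_i\alpha_i/\lambda_i=1$.
\end{enumerate}
\end{theorem}

We construct the inverse parameters as follows. Put
\begin{equation}\label{eq:W}
  \bL=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad
  \bv=(\sqrt{\alpha_1},\dots,\sqrt{\alpha_d})\T,\qquad
  \bW=\bL-\bv\bv\T .
\end{equation}
Take an orthonormal eigenbasis $\bu_1,\dots,\bu_d$ of the real symmetric matrix
$\bW$, and define $\hat\bla$ and $\hat\bal$ by
\begin{equation}\label{eq:params}
  \bW\bu_i=\hat\lambda_i\bu_i,\qquad
  \hat\lambda_1\ge\dots\ge\hat\lambda_d,\qquad
  \hat\alpha_i=-(\bv\T\bu_i)^2 .
\end{equation}

\begin{example*}
Case (c) is illustrated in \cite{mp} by $\bal=(2/5,1/5)$ and $\bla=(4/5,2/5)$.
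Here
\[
  \bv=\frac1{\sqrt5}\begin{pmatrix}\sqrt2\\1\end{pmatrix},\quad
  \bW=\frac15\begin{pmatrix}2&-\sqrt2\\-\sqrt2&1\end{pmatrix},\quad
  \bu_1=\frac1{\sqrt3}\begin{pmatrix}\sqrt2\\-1\end{pmatrix},\quad
  \bu_2=\frac1{\sqrt3}\begin{pmatrix}1\\\sqrt2\end{pmatrix}.
\]
Eq.~\eqref{eq:params} gives $\hat\bla=(3/5,0)$ and $\hat\bal=(-1/15,-8/15)$, the
values found there.
\end{example*}

\paragraph{Comparison to Previous Literature}
The only earlier proof of Theorem~\ref{thm:main} that we know is the original
one. It runs through twelve auxiliary statements (numbered 3--9 and 11--15 in
\cite{mp}), and splits into cases according to the parity of $d$, the degree of a
polynomial, and the position of its last root. The two proofs compare as follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.39\textwidth}p{0.32\textwidth}}
\hline
\textbf{Claim} & \textbf{In \cite{mp}} & \textbf{Here}\\
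\hline
The inverse is a BLT & generating functions, coprimality, partial fractions in
  two cases & one substitution in a recurrence\\
$\hat\bla$ is real & alternating signs of a polynomial & $\bW$ is symmetric\\
$\hat\alpha_i<0$ & product formula, interlacing, sign count
  & $-\hat\alpha_i$ is a nonzero square\\
Cases (a)--(c) & a separate argument for each & the sign of $\det\bW$\\
\hline
\end{tabular}
\end{center}

The original argument can be shortened by writing the generating function as
$1+\sum_i\alpha_i/(z-\lambda_i)$, which is monotone between its poles. This device
is classical in viscoelasticity~\cite{gross} and in the study of secular
equations~\cite{golub}. It removes the case distinctions. One must still pass to
a transform, bracket $d$ roots, check by degree that there are no others, expand
the reciprocal in partial fractions and compute the residues. The proof below
has none of these steps.

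Our ingredients are known. The recurrence in Step~1 is a rescaling of the one in
\cite[Section~3.3]{dvijotham} and \cite[Algorithms~2 and~3]{hassle}, and
exchanging its input and output is the usual way to invert a linear
system~\cite{kailath}. A matrix-power formula for the inverse of a BLT appears in
\cite[Proposition~5.6]{dvijotham}. McMahan and Pillutla remark that diagonalizing
that matrix would give the inverse parameters, and they deduce its
diagonalizability from their theorem. We argue in the opposite direction.

Symmetric realizations of positive sums of exponentials come from Willems's
theory of relaxation systems~\cite{willems}. The observation in Step~2 is
standard for rank-one updates of diagonal matrices; see \cite{bns} and
\cite[Chapter~8]{gvl}. Two computational precedents, which we describe from
memory, are close to Eq.~\eqref{eq:params}. Luk-Cyr et al.~\cite{lukcyr} convert
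between creep and relaxation functions, a continuous-time analogue of our
problem, by diagonalizing a symmetric matrix. The JAX Privacy library~\cite{jax}
inverts BLTs numerically by diagonalizing a nonsymmetric rank-one update of
$\bL$. Our contribution is to assemble these ideas into a short proof of every
assertion of Theorem~\ref{thm:main}.

\section{Technical Tools and Proof Outline}
\label{sec:tools}

We use three facts from a first course in linear algebra, and no result from the
works just discussed.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
  \item\label{f:spectral} A real symmetric matrix has real eigenvalues and an
  orthonormal basis of real eigenvectors. This is what makes
  Eq.~\eqref{eq:params} possible.
  \item\label{f:plane} Every two-dimensional subspace of $\R^d$ contains a nonzero
  vector orthogonal to $\bv$, since one homogeneous linear equation in two
  unknowns has a nonzero solution.
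  \item\label{f:det} For $\ba,\bb\in\R^d$ we have $\det(\bI-\ba\bb\T)=1-\bb\T\ba$.
  Indeed, $\ba\bb\T$ has rank at most one, so its eigenvalues are $d-1$ zeros and
  its trace $\bb\T\ba$.
\end{enumerate}
Step~1 shows that inversion replaces $\bL$ by $\bW$. Steps~2 and~3 draw the
properties of the parameters from the fact that $\bW$ and $\bL$ agree on vectors
orthogonal to $\bv$. Step~4 proves uniqueness.

\section{Full Proof Details}
\label{sec:proof}

Every BLT matrix is triangular with unit diagonal, hence invertible. Now assume
the further hypotheses of Theorem~\ref{thm:main}, and define $\hat\bal,\hat\bla$
by Eqs.~\eqref{eq:W} and~\eqref{eq:params}. Expanding $\bv$ in the eigenbases of
$\bL$ and $\bW$ gives, for all integers $t\ge0$,
\begin{equation}\label{eq:moments}
  \bv\T\bL^t\bv=\sum_{i=1}^d\alpha_i\lambda_i^t
  \qquad\text{and}\qquad
  -\bv\T\bW^t\bv=\sum_{i=1}^d\hat\alpha_i\hat\lambda_i^t .
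\end{equation}

\paragraph{Step 1: The Inverse is a BLT}
Let $\bx\in\R^n$ and $\by=\BLT_n(\bal,\bla)\,\bx$. Define $\bs_1=\bm 0$ and
$\bs_{t+1}=\bL\bs_t+x_t\bv$, so that $\bs_t=\sum_{k<t}x_k\bL^{t-k-1}\bv$. By
Eqs.~\eqref{eq:blt} and~\eqref{eq:moments}, $y_t=x_t+\bv\T\bs_t$. Substituting
$x_t=y_t-\bv\T\bs_t$ into the recurrence turns it into
$\bs_{t+1}=\bW\bs_t+y_t\bv$. Hence $\bs_t=\sum_{k<t}y_k\bW^{t-k-1}\bv$, and
\[
  x_t=y_t-\bv\T\bs_t=y_t-\sum_{k<t}\big(\bv\T\bW^{t-k-1}\bv\big)\,y_k .
\]
By Eq.~\eqref{eq:moments}, this says $\bx=\BLT_n(\hat\bal,\hat\bla)\,\by$. As
$\bx$ was arbitrary, $\BLT_n(\bal,\bla)^{-1}=\BLT_n(\hat\bal,\hat\bla)$.

\paragraph{Step 2: Negative Scales and Distinct Decays}
No eigenvector $\bu$ of $\bW$ is orthogonal to $\bv$. Otherwise $\bL\bu=\bW\bu$,
so $\bu$ is an eigenvector of $\bL$. Since $\bla$ is distinct, $\bu$ then has
exactly one nonzero entry. All entries of $\bv$ are positive, so $\bv\T\bu\neq0$,
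a contradiction.

It follows that $\hat\alpha_i=-(\bv\T\bu_i)^2<0$. It also follows, by
\ref{f:plane}, that no eigenspace of $\bW$ has dimension two or more. Thus
$\hat\bla$ is distinct.

\paragraph{Step 3: Location of the Decays}
In $\hat\lambda_i=\bu_i\T\bL\bu_i-(\bv\T\bu_i)^2$, the first term lies in $(0,1)$
and the square is at most $\|\bv\|_2^2=\sum_j\alpha_j<1$. So every
$\hat\lambda_i$ lies in $(-1,1)$.

At most one $\hat\lambda_i$ is nonpositive. Otherwise $\bu\T\bW\bu\le0$ on the span
of two of the $\bu_i$. By \ref{f:plane}, this span contains a nonzero $\bu$
orthogonal to $\bv$, and for it $\bu\T\bW\bu=\bu\T\bL\bu>0$, a contradiction.
Hence $\hat\lambda_1,\dots,\hat\lambda_{d-1}\in(0,1)$, and $\hat\lambda_d$ has the
sign of $\det\bW=\prod_i\hat\lambda_i$. By \ref{f:det},
\[
  \det\bW=\det\bL\cdot\det\big(\bI-\bL^{-1}\bv\bv\T\big)
  =\lambda_1\cdots\lambda_d\,\Big(1-\sum_{i=1}^d\frac{\alpha_i}{\lambda_i}\Big).
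\]
This gives (a), (b) and (c).

\paragraph{Step 4: Uniqueness}
Let $\ba,\bb\in\R^d$ satisfy $\BLT_n(\ba,\bb)=\BLT_n(\hat\bal,\hat\bla)$ for all
$n$. Comparing first columns gives
$\sum_i a_iP(b_i)=\sum_i\hat\alpha_iP(\hat\lambda_i)$ for every monomial $P$, and
so for every polynomial $P$. Fix $j\in[d]$, and choose $P$ to be $1$ at
$\hat\lambda_j$ and $0$ at every other value occurring in $\bb$ or $\hat\bla$. By
Step~2,
\[
  \sum_{i\,:\,b_i=\hat\lambda_j}a_i=\hat\alpha_j\neq0 .
\]
So each of the $d$ distinct numbers $\hat\lambda_j$ occurs among the $d$ entries
of $\bb$, necessarily exactly once, and the matching entry of $\ba$ is
$\hat\alpha_j$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{A Differentiable Algorithm for Inverse BLTs}
\label{sec:algo}

Eq.~\eqref{eq:params} computes the inverse parameters with one symmetric
$d\times d$ eigendecomposition, at the usual $O(d^3)$ cost. Algorithm~1 of
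\cite{mp} uses a companion matrix, which is undefined when
$\sum_i\alpha_i/\lambda_i=1$, and their differentiability result
\cite[Corollary~17]{mp} excludes that case. With $\bW$ there is no exception.

\begin{corollary}\label{cor:smooth}
On the open set where every $\alpha_i>0$ and $\bla\in\R^d$ is distinct,
Eq.~\eqref{eq:params} gives the parameters of $\BLT_n(\bal,\bla)^{-1}$ for all
$n$, and the map $(\bal,\bla)\mapsto(\hat\bal,\hat\bla)$ is infinitely
differentiable.
\end{corollary}

\begin{proof}
Steps~1 and~2 use only these two hypotheses. So the formula is correct and the
eigenvalues of $\bW$ are simple. Consider the equations
$(\bW-\mu\bI)\bu=\bm0$ and $\bu\T\bu=1$. At a solution, their derivative with
respect to $(\bu,\mu)$ is
\[
  (\bw,\delta)\mapsto\big((\bW-\mu\bI)\bw-\delta\bu,\ 2\bu\T\bw\big).
\]
If this vanishes, multiplying the first component by $\bu\T$ gives $\delta=0$.
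Then $\bw$ is both parallel and orthogonal to $\bu$, so $\bw=\bm0$. The derivative
is therefore invertible. As $\bv$ and $\bW$ are smooth in $(\bal,\bla)$, the
implicit function theorem gives a smooth local choice of each pair
$(\bu_i,\hat\lambda_i)$. The strict order of the eigenvalues persists locally,
and $\hat\alpha_i$ does not depend on the sign of $\bu_i$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

The proof shows the role of each hypothesis. The bounds $0<\lambda_i<1$ and
$\sum_i\alpha_i<1$ enter only in Step~3. Thus any BLT with positive scales and
distinct real decays has a BLT inverse with unique parameters, negative scales
and distinct real decays.

McMahan and Pillutla ask for the largest class of BLTs that admits an inversion
theorem. When the scales have mixed signs they are no longer the squared entries
of a real vector, even up to a common sign, and our argument does not apply. We
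leave that part of their question open.

\begin{thebibliography}{99}

\bibitem{dvijotham}
K.~Dvijotham, H.~B. McMahan, K.~Pillutla, T.~Steinke, and A.~Thakurta.
Efficient and near-optimal noise generation for streaming differential privacy.
arXiv:2404.16706, 2024.

\bibitem{mp}
H.~B. McMahan and K.~Pillutla.
An inversion theorem for Buffered Linear Toeplitz (BLT) matrices and
applications to streaming differential privacy. arXiv:2504.21413, 2025.

\bibitem{monograph}
K.~Pillutla, J.~Upadhyay, C.~A. Choquette-Choo, et al.
Correlated noise mechanisms for differentially private learning.
arXiv:2506.08201, 2025.

\bibitem{hassle}
H.~B. McMahan, Z.~Xu, and Y.~Zhang.
A hassle-free algorithm for private learning in practice: Don't use tree
aggregation, use BLTs. arXiv:2408.08868, 2024.

\bibitem{gross}
B.~Gross. \emph{Mathematical Structure of the Theories of Viscoelasticity}.
Hermann, Paris, 1953.

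\bibitem{golub}
G.~H. Golub. Some modified matrix eigenvalue problems.
\emph{SIAM Review}, 15(2):318--334, 1973.

\bibitem{kailath}
T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{willems}
J.~C. Willems. Dissipative dynamical systems, Part II: Linear systems with
quadratic supply rates. \emph{Archive for Rational Mechanics and Analysis},
45(5):352--393, 1972.

\bibitem{bns}
J.~R. Bunch, C.~P. Nielsen, and D.~C. Sorensen.
Rank-one modification of the symmetric eigenproblem.
\emph{Numerische Mathematik}, 31:31--48, 1978.

\bibitem{gvl}
G.~H. Golub and C.~F. Van Loan. \emph{Matrix Computations}, 4th edition.
Johns Hopkins University Press, 2013.

\bibitem{lukcyr}
J.~Luk-Cyr, T.~Crochon, C.~Li, and M.~L\'evesque.
Interconversion of linearly viscoelastic material functions expressed as Prony
series: A closure. \emph{Mechanics of Time-Dependent Materials},
17(1):53--82, 2013.

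\bibitem{jax}
JAX Privacy software library, method \texttt{BufferedToeplitz.inverse}.
\url{https://jax-privacy.readthedocs.io}.

\end{thebibliography}

\end{document}
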